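# A Short Proof of Strong Convergence for Split Null Point Problems and Fixed Point Problems of Demicontractive Multivalued Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jailoka and Suantai proved that a Halpern-type algorithm in Hilbert spaces converges strongly to a common solution of a split null point problem for maximal monotone operators and a fixed point problem for a demicontractive multivalued mapping $T$. They assume that a common solution exists, that $I-T$ is demiclosed at zero, that $T$ satisfies the endpoint condition, and that the parameters obey standard control conditions. We give a short proof of their theorem under the same hypotheses. It consists of one recursive inequality and one weak compactness argument. It needs no preliminary bound on the iterates, no division into cases and no auxiliary lemma on real sequences. It also allows the resolvent parameters to tend to zero sufficiently slowly.

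**Mathematics Subject Classification.** 47H10, 47J25, 47H05.

**Keywords.** Split null point problems, demicontractive multivalued mappings, maximal monotone operators, Halpern iteration, strong convergence.

## 1. Introduction

In what follows, $\mathcal H$, $\mathcal H_1$ and $\mathcal H_2$ are real Hilbert spaces, $I$ is the identity, and $\mathbb N=\{1,2,\dots\}$. The adjoint of a bounded linear operator $A:\mathcal H_1\to\mathcal H_2$ is written $A^*$.

A split problem couples a problem in $\mathcal H_1$ with a problem in $\mathcal H_2$ through such an operator. The subject began with the split feasibility problem of Censor and Elfving [7]. Byrne et al. [6] later posed the *split null point problem* for maximal monotone operators $B_1$ on $\mathcal H_1$ and $B_2$ on $\mathcal H_2$, which asks for a point of

$$\Omega:=\{x\in\mathcal H_1: 0\in B_1x,\ 0\in B_2(Ax)\}.\tag{1.1}$$

One of their algorithms obtains strong convergence from Halpern's method [8]. In 2018, Jailoka and Suantai [10, Theorem 3.1] extended that result to the search for a point of $\Omega$ that is also fixed by a demicontractive multivalued mapping. Their proof first bounds the iterates and then separates two cases, according to whether the error is eventually monotone. It relies on the sequence lemmas of Xu [17] and Maingé [12].

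More economical arguments are known for iterations of this kind. Saejung and Yotkaew [16] and He and Yang [9] move the case distinction into a lemma on real sequences; a recent relative is [3, Lemma 3.1]. Aoyama, Kimura and Kohsaka [2] proved a general theorem covering strongly quasi-nonexpansive sequences of mappings (see [1, Theorem 2.12]). The argument closest to ours is that of Khatibzadeh and Mohebbi [11, Theorem 2.3]. Like Saejung [15], they keep the squared distance to the anchor in the recursion. They still bound the iterates first, and they conclude with the lemma of [16].

Another known device is to put the residual, divided by the Halpern parameter, into the error term of Xu's lemma, again after bounding the iterates. We recall it from work on split problems such as [18]. This attribution is from memory, and we do not know where the device first appeared.

The point of this note is that these last two ideas, used together, make the surrounding steps unnecessary. They produce a sum of two nonnegative terms, the quantity $E_n$ in (3.5). Along any subsequence where $E_n$ is bounded, the first term supplies a weak cluster point and the second forces that point to be a solution.

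Section 2 collects the definitions and their immediate consequences. Section 3 proves the theorem of Jailoka and Suantai and then weakens its condition on the resolvent parameters. Section 4 specializes the result to other split problems, and Section 5 gives an example.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Let $C\subset\mathcal H$ be nonempty, closed and convex. Then $C$ is weakly closed, and each $u\in\mathcal H$ has a unique nearest point $P_Cu$ in $C$. We also use that bounded sequences have weakly convergent subsequences, that the norm is weakly lower semicontinuous, and that bounded linear operators preserve weak convergence. Expanding the squares gives

$$\|\alpha x+(1-\alpha)y\|^2=\alpha\|x\|^2+(1-\alpha)\|y\|^2-\alpha(1-\alpha)\|x-y\|^2.\tag{2.1}$$

Let $CB(C)$ be the family of nonempty closed bounded subsets of $C$. For $X,Y\in CB(C)$, put $d(x,Y):=\inf_{y\in Y}\|x-y\|$ and

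$$H(X,Y):=\max\Big\{\sup_{x\in X}d(x,Y),\ \sup_{y\in Y}d(y,X)\Big\}.$$

**Definition 2.1.** Let $T:C\to CB(C)$ and $F(T):=\{p\in C:p\in Tp\}$.

(i) For $k\in[0,1)$, $T$ is *$k$-demicontractive* if $F(T)\ne\emptyset$ and
$$H(Ty,Tp)^2\le\|y-p\|^2+k\,d(y,Ty)^2\quad\text{for all } y\in C,\ p\in F(T).$$

(ii) $T$ satisfies the *endpoint condition* if $Tp=\{p\}$ whenever $p\in F(T)$.

(iii) $I-T$ is *demiclosed at zero* if $y_j\in C$, $z_j\in Ty_j$, $y_j\rightharpoonup p$ and $y_j-z_j\to0$ together imply $p\in F(T)$.

An operator $B:\mathcal H\to2^{\mathcal H}$ with graph $G(B)$ is *maximal monotone* if, for all $p,q\in\mathcal H$,

$$q\in Bp\iff\langle w-q,\,v-p\rangle\ge0\quad\text{for all }(v,w)\in G(B).\tag{2.2}$$

We write $\operatorname{dom}(B):=\{x:Bx\neq\emptyset\}$ and $B^{-1}0:=\{x:0\in Bx\}$. By Minty's theorem (see [5]), the resolvent $J^B_\lambda:=(I+\lambda B)^{-1}$ of such an operator is single-valued and defined on all of $\mathcal H$ for each $\lambda>0$. By its definition,

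$$\lambda^{-1}(x-J_\lambda^Bx)\in B(J_\lambda^Bx).\tag{2.3}$$

The following two facts are standard, and we include their proofs.

**Lemma 2.2.** *Let $B$ be maximal monotone. Then $B^{-1}0$ is closed and convex. If $q_j\in Bp_j$, $p_j\rightharpoonup p$ and $q_j\to0$, then $0\in Bp$.*

*Proof.* For $q=0$, the right side of (2.2) is a system of continuous affine inequalities in $p$. This gives the first claim. For the second, let $j\to\infty$ in $\langle w-q_j,v-p_j\rangle\ge0$ and apply (2.2). □

Inequality (2.4) below is Măruşter's form of demicontractivity [13]. For the description of a fixed point set by half-spaces, compare [4].

**Lemma 2.3.** *Let $T:C\to CB(C)$ be $k$-demicontractive and satisfy the endpoint condition. A point $p\in C$ lies in $F(T)$ if and only if*

$$2\langle y-z,\,y-p\rangle\ge(1-k)\|y-z\|^2\quad\text{for all }y\in C,\ z\in Ty.\tag{2.4}$$

*In particular, $F(T)$ is closed and convex.*

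*Proof.* If $p\in F(T)$, then $Tp=\{p\}$, so
$$\|z-p\|^2\le H(Ty,Tp)^2\le\|y-p\|^2+k\|y-z\|^2.$$
Expanding the left side with $z-p=(y-p)-(y-z)$ gives (2.4). Conversely, (2.4) with $y=p$ and any $z\in Tp$ gives $z=p$. □

## 3. Main Results

The following is [10, Theorem 3.1], with its hypotheses and conclusion unchanged.

**Theorem 3.1.** *Let $C\subset\mathcal H_1$ be nonempty, closed and convex, and let $A:\mathcal H_1\to\mathcal H_2$ be bounded and linear. Let $B_1$ and $B_2$ be maximal monotone operators on $\mathcal H_1$ and $\mathcal H_2$, with $\operatorname{dom}(B_1)\subset C$. Let $T:C\to CB(C)$ be $k$-demicontractive and satisfy the endpoint condition, with $I-T$ demiclosed at zero. With $\Omega$ as in (1.1), assume that $\Theta:=F(T)\cap\Omega\ne\emptyset$. Given $u,x_1\in C$, define*

$$\begin{cases}y_n=J^{B_1}_{\lambda_n}\big(x_n+\gamma A^*(J^{B_2}_{\lambda_n}-I)Ax_n\big),\\ u_n=(1-\delta)y_n+\delta z_n,\\ x_{n+1}=\alpha_nu+(1-\alpha_n)u_n,\qquad n\in\mathbb N,\end{cases}\tag{3.1}$$

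*where $z_n\in Ty_n$ is arbitrary and*

(i) $\gamma\in(0,2/\|A\|^2)$ *and* $\delta\in(0,1-k)$;

(ii) $\alpha_n\in(0,1)$, $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;

(iii) $\lambda_n>0$ *and* $\liminf_n\lambda_n>0$.

*Then $x_n\to P_\Theta u$.*

*Proof.* By Lemmas 2.2 and 2.3, $\Theta$ is closed and convex. Put $x^*:=P_\Theta u$, $\rho:=\|u-x^*\|$ and $s_n:=\|x_n-x^*\|^2$.

**Step 1: the recursion.** Let $a_n:=(I-J^{B_2}_{\lambda_n})Ax_n$ and $c_n:=y_n-z_n$. The algorithm passes from $x_n$ to $u_n$ in three moves,

$$v_n=x_n-\gamma A^*a_n,\qquad y_n=v_n-b_n,\qquad u_n=y_n-\delta c_n,\tag{3.2}$$

where the first two equations define $v_n$ and $b_n$. Since $y_n=J^{B_1}_{\lambda_n}v_n$, we have $y_n\in C$, and (2.3) gives

$$a_n/\lambda_n\in B_2(Ax_n-a_n),\qquad b_n/\lambda_n\in B_1y_n.\tag{3.3}$$

Compare these inclusions with $0\in B_2(Ax^*)$ and $0\in B_1x^*$ by monotonicity, and take $p=x^*$ in (2.4). This yields

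$$\langle A^*a_n,x_n-x^*\rangle\ge\|a_n\|^2,\qquad\langle b_n,v_n-x^*\rangle\ge\|b_n\|^2,\qquad2\langle c_n,y_n-x^*\rangle\ge(1-k)\|c_n\|^2.$$

Subtracting $x^*$ from each equation in (3.2) and squaring, we therefore get

$$\begin{aligned}\|v_n-x^*\|^2&\le\|x_n-x^*\|^2-\gamma(2-\gamma\|A\|^2)\|a_n\|^2,\\ \|y_n-x^*\|^2&\le\|v_n-x^*\|^2-\|b_n\|^2,\\ \|u_n-x^*\|^2&\le\|y_n-x^*\|^2-\delta(1-k-\delta)\|c_n\|^2.\end{aligned}$$

Thus $\|u_n-x^*\|^2\le s_n-D_n$, where

$$D_n:=\gamma(2-\gamma\|A\|^2)\|a_n\|^2+\|b_n\|^2+\delta(1-k-\delta)\|c_n\|^2.$$

All three coefficients are positive by (i). Identity (2.1), applied to $u-x^*$ and $u_n-x^*$, now gives

$$s_{n+1}\le(1-\alpha_n)s_n+\alpha_n(\rho^2-E_n),\tag{3.4}$$

where

$$E_n:=(1-\alpha_n)\Big(\|u_n-u\|^2+\frac{D_n}{\alpha_n}\Big).\tag{3.5}$$

**Step 2: $\liminf_nE_n\ge\rho^2$.** Suppose instead that $E_n\to L<\rho^2$ along a subsequence, to which we restrict $n$ in this step. Since $\alpha_n\to0$, both $\|u_n-u\|$ and $D_n/\alpha_n$ are bounded. Hence $a_n,b_n,c_n\to0$ and, along a further subsequence, $u_n\rightharpoonup p$ for some $p$.

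By (3.2), also $y_n\rightharpoonup p$ and $x_n\rightharpoonup p$, so $Ax_n-a_n\rightharpoonup Ap$. By (iii),

$$a_n/\lambda_n\to0\quad\text{and}\quad b_n/\lambda_n\to0.\tag{3.6}$$

Lemma 2.2 applied to (3.3) gives $p\in\Omega$, and the demiclosedness of $I-T$ gives $p\in F(T)$. So $p\in\Theta$. As $x^*$ is the point of $\Theta$ nearest to $u$, we reach the contradiction

$$\rho^2\le\|p-u\|^2\le\liminf\|u_n-u\|^2\le L<\rho^2.$$

**Step 3: conclusion.** Let $\varepsilon>0$. By Step 2, there is $N$ such that $\rho^2-E_n\le\varepsilon$ for all $n\ge N$. For these $n$, (3.4) gives $s_{n+1}-\varepsilon\le(1-\alpha_n)(s_n-\varepsilon)$, and so

$$s_{n+1}\le\varepsilon+s_N\prod_{j=N}^n(1-\alpha_j).$$

The product tends to $0$ because $\sum_j\alpha_j=\infty$. Since $\varepsilon$ is arbitrary, $s_n\to0$. □

*Remark 3.2.* The usual recursion has $2\langle u-x^*,x_{n+1}-x^*\rangle$ in place of $\rho^2-E_n$. That term controls neither the size of the iterates nor the residuals. This is why one normally needs a separate boundedness proof, a way of selecting indices with small residuals, and the variational characterization of $P_\Theta$. In (3.5), the term $\|u_n-u\|^2$ replaces the first and third of these, and $D_n/\alpha_n$ replaces the second. Keeping $\|b_n\|^2$ in $D_n$ also removes the separate estimate of $\|x_n-y_n\|$ in [10, (3.11)–(3.13)].

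The same proof works under a weaker condition on $\{\lambda_n\}$.

**Theorem 3.3.** *Keep all hypotheses of Theorem 3.1 except* (iii), *and assume instead*

(iii′) $\lambda_n>0$ *and* $\alpha_n/\lambda_n^2\to0$.

*Then $x_n\to P_\Theta u$.*

*Proof.* Condition (iii) was used only for (3.6). Along the subsequence of Step 2, $D_n/\alpha_n$ is bounded, so $\|a_n\|^2+\|b_n\|^2\le M\alpha_n$ for some constant $M$. Dividing by $\lambda_n^2$ shows that (iii′) also gives (3.6). □

## 4. Consequences for Other Split Problems

The applications in [10, Sect. 4] come from particular choices of $B_1$ and $B_2$, so the proof above serves for them too. We record the split minimization problem under the weaker condition (iii′).

If $f:\mathcal H\to(-\infty,\infty]$ is proper, lower semicontinuous and convex, then its subdifferential $\partial f$ is maximal monotone [14]. By the definition of $\partial f$, its zeros are the minimizers of $f$, and $f$ is finite on $\operatorname{dom}(\partial f)$.

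**Corollary 4.1.** *Let $C$, $A$ and $T$ be as in Theorem 3.1. For $i=1,2$, let $f_i:\mathcal H_i\to(-\infty,\infty]$ be proper, lower semicontinuous and convex, with $f_1=\infty$ outside $C$. Assume that*

$$\Theta:=\{x\in F(T):x\in\operatorname{Argmin}f_1,\ Ax\in\operatorname{Argmin}f_2\}\ne\emptyset.$$

*If* (i), (ii) *and* (iii′) *hold and $u,x_1\in C$, then the sequence (3.1) with $B_i=\partial f_i$ converges strongly to $P_\Theta u$.*

*Proof.* Apply Theorem 3.3 to $\partial f_1$ and $\partial f_2$. □

For the split feasibility problem, let $f_1$ and $f_2$ be the indicator functions of $C$ and of a nonempty closed convex set $Q\subset\mathcal H_2$. The resolvents are then $P_C$ and $P_Q$, and Corollary 4.1 becomes [10, Theorem 4.1].

## 5. An Example

Theorem 3.3 covers parameters that Theorem 3.1 excludes, but some restriction on $\{\lambda_n\}$ is needed.

*Example 5.1.* Take $\mathcal H_1=\mathcal H_2=C=\mathbb R$, $A=B_1=I$, $B_2=0$ and $Tx=\{x\}$, so that $\Theta=\{0\}$. Let $k=0$, $\gamma=1$, $\delta=\frac12$, $u=x_1=1$ and $\alpha_n=\frac1{n+1}$. Then (3.1) reads

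$$x_{n+1}=\alpha_n+\frac{1-\alpha_n}{1+\lambda_n}\,x_n.$$

For $\lambda_n=\alpha_n^{1/3}$, condition (iii) fails but (iii′) holds, so $x_n\to0$. For $\lambda_n=\alpha_n$, the inequality $\frac{1-\alpha_n}{1+\alpha_n}\ge1-2\alpha_n$ gives $x_n\ge\frac12$ for all $n$ by induction. In this case the sequence does not converge to the solution.

## 6. Concluding Remarks

We have proved the theorem of Jailoka and Suantai from the definitions, the existence of resolvents and basic facts about Hilbert spaces. The operators enter the convergence argument through only two properties. The first is the decrease $\|u_n-x^*\|^2\le\|x_n-x^*\|^2-D_n$ with $D_n\ge0$. The second is that a weak limit of $u_n$, along a subsequence on which $D_n/\alpha_n$ is bounded, lies in $\Theta$. The argument based on (3.4) therefore applies to any Halpern-type iteration that satisfies (ii) and has these two properties for a nonempty closed convex set $\Theta$ and $x^*=P_\Theta u$.
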